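# On the Rank of Valid Inequalities for the Convexified Mixed-Integer Bilinear Covering Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Convexifying the bilinear covering constraint and then imposing integrality gives the set $\hat S=\{(x,y)\in\mathbb Z^n_+\times\mathbb R^n_+:\sum_i\sqrt{x_iy_i}\ge1\}$. We ask whether its valid inequalities can be derived from its continuous relaxation in finitely many rounds of cuts. For $n\le3$, we show that every valid linear inequality has finite split-rank. For every $n\ge4$, we construct a facet of $conv(\hat S)$ that no finite number of rounds can produce, even if each cut uses the integrality of $n-1$ linear forms at once. We also show that, for nonnegative linear objectives, $\hat S$ gives at least $502/525$ of the optimal value over the mixed-integer bilinear covering set. This constant is sharp for every $n\ge2$.

**Keywords** Mixed-integer programming · bilinear covering set · split-rank · lattice closure · lattice width

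## 1 Introduction

We consider the mixed-integer bilinear covering set and its relaxation

$$S=\Big\{(x,y)\in\mathbb Z^n_+\times\mathbb R^n_+:\sum_{i=1}^nx_iy_i\ge1\Big\},\qquad \hat S=\Big\{(x,y)\in\mathbb Z^n_+\times\mathbb R^n_+:\sum_{i=1}^n\sqrt{x_iy_i}\ge1\Big\}.$$

Any positive right-hand side reduces to this one by scaling $y$. Let $\hat R$ be the continuous relaxation of $\hat S$. Tawarmalani et al. [18] proved that $\hat R$ is the convex hull of the continuous relaxation of $S$, and they described $conv(S)$.

Rahman and Mahajan [16] examined which facets of $conv(S)$ are split cuts for $\hat R$. They found that many of these facets are not even valid for $\hat S$. Cuts applied to $\hat R$ therefore work towards a different hull, $conv(\hat S)$, whose facets do not seem to have been studied. We ask whether the cuts can reach its inequalities, and obtain the following answer.

- If $n\le3$, every linear inequality valid for $\hat S$, rational or not, has finite split-rank (Theorem 1). We do not claim a common bound on these ranks.
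- If $n\ge4$, some facet of $conv(\hat S)$ has infinite rank even for $(n-1)$-dimensional lattice cuts, which include all $(n-1)$-branch split cuts (Theorem 2). This is best possible, since $n$-dimensional lattice cuts give every valid inequality in one round.

We also measure the discrepancy found in [16]. For $n\ge2$ and nonnegative objectives, the worst ratio of the optimal values over $\hat S$ and $S$ is exactly $502/525$ (Theorem 3).

Infinite split-rank was discovered by Cook et al. [5] in a polyhedron with two integer variables. Their example was extended to multi-branch splits by Li and Richard [13] and Dash and Günlük [6], and to $(n-1)$-dimensional lattice cuts by Dash et al. [7]. These are the closest predecessors of Theorem 2. Their polyhedra are designed for the purpose. The set $\hat S$ has no data to choose, so the obstruction has to be found among its existing facets.

For rational polyhedra, finite split-rank was characterized in increasing generality by Dey and Louveaux [10], Basu et al. [2] and Del Pia [8]. We take from them the idea that finiteness depends on placing the tight integer points on two consecutive lattice hyperplanes. Since $\hat R$ is not polyhedral and our inequalities may be irrational, we prove the criteria we need directly.

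Throughout, $N=\{1,\dots,n\}$, $X=\mathbb Z^n_+\setminus\{0\}$, and $\mathbb N$ is the set of positive integers. We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector and $x(J)$ for $\sum_{i\in J}x_i$. An *integral function* is an affine function with integer coefficients.

## 2 Definitions and some known results

**Definition 1 (Split-rank)** Let $K\subseteq\mathbb R^n\times\mathbb R^n$ be closed and convex. A linear inequality is a split cut for $K$ if, for some integral function $\phi$, it holds at all $(x,y)\in K$ with $\phi(x)\le0$ or $\phi(x)\ge1$. The split closure of $K$ consists of the points satisfying all split cuts. Let $\hat R_0=\hat R$, and let $\hat R_{t+1}$ be the split closure of $\hat R_t$. The split-rank of an inequality is the least $t$ for which it is valid for $\hat R_t$, and is infinite if there is none.

**Definition 2 (Lattice closure [7])** The $k$-dimensional lattice closure of $K$ is

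$$\bigcap_{\Pi\in\mathbb Z^{k\times n}}cl\,conv\{(x,y)\in K:\Pi x\in\mathbb Z^k\}.$$

Iterating it from $\hat R$ defines the $k$-dimensional lattice rank. For $k\ge1$ this is at most the split-rank.

A set $T\subset\mathbb Z^n$, or its convex hull, has *width one* if $\phi(T)=\{0,1\}$ for some integral function $\phi$. We use four facts about lattice polytopes. Equivalence refers to affine maps preserving the lattice.

**(F1)** A lattice polygon without interior lattice points has width one or is equivalent to $conv\{0,2e_1,2e_2\}$ [15].

**(F2)** A lattice 3-polytope whose only lattice points are its vertices has width one (Howe, see [17, Theorem 1.3]).

**(F3)** If a lattice 3-polytope has exactly five lattice points, three of them collinear, then some integral function equals $0$ at these three and $1$ at the other two [3, Theorem 1.1 and Table 1].

**(F4)** If a lattice polygon has an interior lattice point, its lattice translates cover the plane [4].

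## 3 A family of facet defining inequalities of $conv(\hat S)$

Given $d\in\mathbb R^n_+$, let $J=\{i:d_i=0\}$. Put $w_i=1/d_i$ for $i\notin J$ and $w_i=0$ for $i\in J$. For $x\in\mathbb R^n_+\setminus\{0\}$ define

$$g(x)=\min\{d^Ty:(x,y)\in\hat R\}.$$

**Lemma 1** *If $x(J)>0$, then $g(x)=0$. Otherwise $g(x)=1/w^Tx$, and the minimum is attained at $y_i=w_i^2x_i/(w^Tx)^2$, $i\in N$.*

*Proof* In the first case, a variable $y_j$ with $j\in J$ can satisfy the constraint at no cost. In the second, the Cauchy–Schwarz inequality gives $1\le(\sum_i\sqrt{x_iy_i})^2\le(w^Tx)(d^Ty)$. Both inequalities are tight at the stated point. □

**Proposition 1** *Let $w\in\mathbb N^n$ and $0<\alpha<\beta$. Suppose that no $x\in\mathbb Z^n_+$ satisfies $\alpha<w^Tx<\beta$. Then*

$$\sum_{i=1}^nw_ix_i+\alpha\beta\sum_{i=1}^n\frac{y_i}{w_i}\ge\alpha+\beta\tag{I}$$

*is valid for $\hat S$. It defines a facet of $conv(\hat S)$ if each of the equations $w^Tx=\alpha$ and $w^Tx=\beta$ has $n$ linearly independent solutions in $\mathbb Z^n_+$.*

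*Proof* Fix $x$ and put $W=w^Tx$. By Lemma 1, the minimum of the left-hand side over $y$ is

$$W+\frac{\alpha\beta}W=\alpha+\beta+\frac{(W-\alpha)(W-\beta)}W.\tag{1}$$

This proves validity. Let $D=diag(w_1^2,\dots,w_n^2)$. The solutions of the two equations give tight points $(x,Dx/\alpha^2)$ and $(x,Dx/\beta^2)$ respectively. These span two complementary subspaces of dimension $n$, so there are $2n$ linearly independent tight points. □

Taking $w=\mathbf 1$ and $(\alpha,\beta)=(k-1,k)$ with $k\ge2$ gives rank-one facets of [16]. The same computation shows that, for $\beta\in\mathbb N$, the minimum of $w^Tx+\beta^2\sum_iy_i/w_i$ over $\hat S$ is $2\beta$ exactly when $w^Tx=\beta$ is solvable in $\mathbb Z^n_+$. Linear optimization over $\hat S$ is therefore NP-hard when $n$ is part of the input [11], although over $S$ it has a closed form [16].

## 4 Split-rank of the valid inequalities of $\hat S$

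An inequality $c^Tx+d^Ty\ge\gamma$ valid for $\hat S$ has $c,d\ge0$. If some $c_i=0$, the points $(ke_i,e_i/k)$, $k\in\mathbb N$, force $\gamma\le0$, and the rank is zero. So only $c>0$ is of interest.

Fix $d\ge0$, and hence $J$, $w$ and $g$. We call an affine function $\ell(x)=\gamma-c^Tx$

- *admissible* if $c>0$ and $\ell\le g$ on $X$;
- *derivable* if $d^Ty\ge\ell(x)$ has finite split-rank.

The derivable functions form a convex set, which is closed under lowering $\gamma$. The *tight set* of an admissible $\ell$ is $T(\ell)=\{x\in X:\ell(x)=g(x)\}$.

### 4.1 Results for general $n$

We begin with three observations.

**(A)** Let $\phi$ be integral and $\epsilon>0$. If $\ell-\epsilon\phi$ and $\ell-\epsilon(1-\phi)$ are derivable, then so is $\ell$. Indeed, the first function is at least $\ell$ where $\phi\le0$, and the second is at least $\ell$ where $\phi\ge1$.

**(B)** Let $\ell$ be admissible. Since $g-\ell\ge c^Tx-\gamma$, the set $T(\ell)$ is finite, and $g-\ell\ge\kappa(1+\|x\|)$ on $X\setminus T(\ell)$ for some $\kappa>0$. So all affine functions close enough to $\ell$ are strictly below $g$ on $X\setminus T(\ell)$.

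**(C)** For $\beta>0$, the function

$$\tau_\beta(x)=\frac2\beta\big(1-x(J)\big)-\frac{w^Tx}{\beta^2}$$

is derivable. On $\hat R$ it is at most $1/w^Tx$ when $x(J)\le0$, and at most $0$ when $x(J)\ge1$.

**Lemma 2** *If $\ell$ is admissible and $\epsilon>0$, then $\ell-\epsilon$ is derivable.*

*Proof* For $c>0$ let

$$f(c)=\sup\{\gamma:\gamma-c^Tx\text{ is derivable}\},\qquad z(c)=\min_{x\in X}\big(c^Tx+g(x)\big).$$

We must show that $f=z$. Both functions are concave and nondecreasing, and $0\le f\le z$. In particular they are continuous, so it suffices to consider the dense set of $c$ at which $f$ is differentiable. Let $\bar x=\nabla f(c)\ge0$.

Suppose that $\bar x_i\notin\mathbb Z$. Put $\phi(x)=x_i-\lfloor\bar x_i\rfloor$, choose $0<\theta<\min\{\phi(\bar x),1-\phi(\bar x)\}$, and let $\ell'(x)=f(c)+\delta\theta-c^Tx$. We have

$$f(c\pm\delta e_i)=f(c)\pm\delta\bar x_i+o(\delta).$$

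Hence $\ell'-\delta\phi$ and $\ell'-\delta(1-\phi)$ are derivable for small $\delta>0$. By (A) so is $\ell'$, contrary to the definition of $f(c)$. Thus $\bar x\in\mathbb Z^n_+$.

Let $m=f(c)-c^T\bar x$. By concavity, $m\ge f(c')-c'^T\bar x$ for all $c'>0$. Letting $c'\to0$ gives $m\ge0$, and (C) gives $m\ge\tau_\beta(\bar x)$ for all $\beta>0$. The latter excludes $\bar x=0$. By Lemma 1, with $\beta=w^T\bar x$ when $\bar x(J)=0$, we obtain $m\ge g(\bar x)$. Therefore $f(c)\ge z(c)$. □

The lemma gives an analogue for $\hat R$ of the convergence theorems in [9, 14].

**Corollary 1** *For every $n$, we have $\bigcap_t\hat R_t=cl\,conv(\hat S)$.*

**Lemma 3** *If $\ell$ is admissible and $g$ is constant on $T=T(\ell)$, then $\ell$ is derivable.*

*Proof* If $T$ is empty, then $\ell+\epsilon$ is admissible for small $\epsilon>0$, and Lemma 2 applies.

Otherwise let $E$ be the affine space of affine functions that agree with $g$ on $T$. It contains a derivable function $\ell_0$: take $0$ if $g=0$ on $T$, and $\tau_\beta$ if $g=1/\beta$ on $T$. We may assume $E\ne\{\ell_0\}$. By (B), $\ell$ has an open neighbourhood $\Omega$ in $E$ consisting of admissible functions.

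The space $E-\ell_0$ is rational. So the functions $\ell'\in\Omega$ for which $\ell'-\ell_0$ is a positive multiple of an integral function $\phi$ are dense in $\Omega$. Take such an $\ell'$. For every $\epsilon>0$, the function

$$(\ell'-\epsilon\phi)-\epsilon(1-\phi)=\ell'-\epsilon$$

is derivable by Lemma 2. By (A), if $\ell'-2\epsilon\phi$ is derivable, then so is $\ell'-\epsilon\phi$. Starting at $\ell_0$ and halving repeatedly, we obtain derivable members of $E$ converging to $\ell'$.

The derivable members of $E$ thus form a convex set whose closure contains $\Omega$. In finite dimension, a convex set contains the interior of its closure. Hence $\ell$ is derivable. □

### 4.2 The case $n\le3$

**Proposition 2** *Let $n\le3$. If $\ell$ is admissible and $g$ is not constant on $T=T(\ell)$, then $T$ has width one.*

*Proof* If $x\in T$ has $x_j\ge1$ for some $j\in J$, then $0=\ell(x)\le\ell(e_j)\le0$. Since $c>0$, this forces $x=e_j$. So if such a point exists, the function $x(J)$ shows that $T$ has width one. Otherwise we delete the coordinates in $J$ and assume $w>0$.

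The function $F(x)=c^Tx+1/w^Tx-\gamma$ is convex, nonnegative on $X$ and zero on $T$. Hence $T=conv(T)\cap\mathbb Z^n$. Strict convexity of $W\mapsto1/W$ gives the following property.

($*$) If a face of $conv(T)$ has a lattice point in its relative interior, then $w^Tx$ is constant on that face.

CASE A: $\dim T\le2$. Since $w^Tx$ is not constant on $T$, ($*$) excludes relative interior lattice points. It also excludes the exceptional triangle of (F1), because $w^Tx$ would be constant on each of its edges. So $T$ has width one in the lattice of its affine hull. An integer-valued affine function on that lattice extends to $\mathbb Z^n$.

In the remaining cases $\dim T=3$. By (F2) we may assume that some point of $T$ is not a vertex of $conv(T)$. By Proposition 4 in the Appendix, it suffices to find three collinear points of $T$ such that the projection along their line maps every point of $T$ to a vertex of the image polygon.

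CASE B: $c$ and $w$ are linearly independent. The map $x\mapsto(w^Tx,c^Tx)$ is a projection along some direction $v$. It sends $T$ into the graph of the strictly concave function $W\mapsto\gamma-1/W$, so every image point is a vertex. By ($*$), a non-vertex point of $T$ lies inside an edge parallel to $v$. This edge supplies the three points.

CASE C: $c$ is a multiple of $w$. Now $F$ is a strictly convex function of $w^Tx$. So $T$ lies on two planes $w^Tx=\alpha$ and $w^Tx=\beta$, where $\alpha<\beta$, and no point of $X$ lies strictly between them. The differences of points of $T$ on a common plane span $w^\perp$. We may therefore rescale the two equations so that $w$ is a primitive integer vector. If $\beta-\alpha=1$ we are done, so assume $\beta-\alpha\ge2$.

Let $Q$ be the face of $conv(T)$ on one of the two planes, and suppose that $Q$ is a polygon. We claim that its translates by $\mathbb Z^3\cap w^\perp$ do not cover its plane. The argument follows Kannan's treatment of the Frobenius problem [12].

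Choose $u\in\mathbb Z^3$ with $w^Tu=\alpha+1$ if $Q$ is on the first plane, and $w^Tu=\beta-1$ if it is on the second. If the translates covered the plane, we could choose $u$ so that, respectively, $u-\mathbf 1/(w^T\mathbf 1)$ or $u+\mathbf 1/(w^T\mathbf 1)$ lies in $Q$. All entries of $u$ would then exceed $-1$. This gives a point of $X$ strictly between the planes, which proves the claim.

So $Q$ contains no lattice parallelogram and, by (F4), has no interior lattice point. By (F1), it is equivalent to $conv\{0,ae_1,e_2\}$ for some $a\in\mathbb N$.

Each of the two faces is thus a point, a segment or such a triangle. A face containing a non-vertex point of $T$ has three consecutive collinear lattice points, say in direction $v$. Its lattice points have at most two images under projection along $v$.

Suppose that the other face has two lattice points with different images. Choose them with no lattice point between them. Together with the three collinear points, they are all the lattice points of a 3-polytope. By (F3), some integral function is $0$ on one plane and $1$ on the other, contradicting $\beta-\alpha\ge2$. Hence $T$ projects onto three points, which are the vertices of a triangle. □

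**Theorem 1** *For $n\le3$, every linear inequality valid for $\hat S$ has finite split-rank.*

*Proof* We show by induction on $|T(\ell)|$ that every admissible $\ell$ is derivable. If $g$ is constant on $T(\ell)$, use Lemma 3. Otherwise Proposition 2 gives an integral $\phi$ with $\phi(T(\ell))=\{0,1\}$. By (B), for small $\epsilon>0$ the functions $\ell-\epsilon\phi$ and $\ell-\epsilon(1-\phi)$ are admissible, and their tight sets are proper subsets of $T(\ell)$. Both are derivable by induction, and (A) completes the proof. □

## 5 Facets of infinite rank in higher dimension

Call a full-dimensional polytope *pierced* if, for every direction $v\ne0$, some line with direction $v$ through a lattice point meets its interior. The next lemma adapts the height argument of [5].

**Lemma 4** *Suppose that the points $z^j=(x^j,y^j)\in\hat S$, $j=1,\dots,m$, satisfy a valid inequality with equality, and that $M=conv\{x^1,\dots,x^m\}$ is pierced. Let $\bar z=(\bar x,\bar y)$ be their average. If some point $(\bar x,y^*)\in\hat R$ violates the inequality, then its $(n-1)$-dimensional lattice rank is infinite.*

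*Proof* For $0<\theta<1/m$, let $M_\theta$ consist of the convex combinations of the $x^j$ with all weights at least $\theta$. As $\theta\downarrow0$, the interiors of these sets increase to the interior of $M$. The unit directions of lines through lattice points that meet the interior of $M_\theta$ form an open set. By compactness of the sphere, one value of $\theta$ serves for all directions.

Put $u=(0,y^*-\bar y)$. Let $K$ be a closed convex set containing every $z^j$ and the point $\bar z+\epsilon u$, where $\epsilon>0$. Any $\Pi\in\mathbb Z^{(n-1)\times n}$ has a nonzero vector in its kernel. So there are weights $\lambda_j\ge\theta$, summing to one, for which $\Pi\sum_j\lambda_jx^j$ is integral. The point

$$p=\sum_j(\lambda_j-\theta)z^j+m\theta(\bar z+\epsilon u)$$

lies in $K$, and its $x$-part is $\sum_j\lambda_jx^j$. Moreover,

$$\bar z+\theta\epsilon u=\frac1m\,p+\frac1m\sum_j(1-\lambda_j)z^j.$$

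The left-hand side does not depend on $\Pi$, so it belongs to the $(n-1)$-dimensional lattice closure of $K$. By induction, the $t$-th closure of $\hat R$ contains the violating point $\bar z+\theta^tu$. □

### 5.1 A pierced prism

We need a pierced polytope whose lattice points all lie on two parallel hyperplanes. For $n=4$, the construction uses the known tetrahedron of normalized volume 20 with five lattice points (see [3, Table 1]).

**Proposition 3** *For every $n\ge4$ there are a real vector space $V$ of dimension $n-1$, a lattice $\Lambda\subset V\times\mathbb Z$ of rank $n$ and a full-dimensional simplex $P\subset V$ such that $M=P\times[0,5]$ has the following properties.*

1. *Its vertices belong to $\Lambda$.*
2. *It contains no point of $\Lambda$ at heights $1,2,3,4$.*
3. *It is pierced with respect to $\Lambda$.*

*Proof* Let $q=n-4$ and $V=(\mathbb R^4/\mathbb R\mathbf 1)\times\mathbb R^q$. Let $\Lambda$ consist of the points $(a,s,h)\in V\times\mathbb Z$ with

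$$a_i-a_j\in h(i-j)+5\mathbb Z\quad(1\le i,j\le4),\qquad s_i\in-h+5\mathbb Z\quad(1\le i\le q).$$

If $q=0$, put $\mu=1$. If $q\ge1$, put $\mu=1/2$ and $\nu=8q-1$. Define

$$\sigma=a_1+a_2+a_3+\mu a_4+\sum_{i=1}^q\frac{s_i}\nu,\qquad \xi_j=5-\sigma+(3+\mu)a_j\quad(1\le j\le4).$$

The $\xi_j$ are well defined on $V$. Let $P=\{(a,s):\xi\ge0,\ s\ge0\}$.

We always represent $a$ so that $\min_ja_j=0$. Then $P$ is given by $s\ge0$ and $\sigma\le5$. It is the simplex with vertices $(5e_j,0)$ for $j\le3$, $(5e_4/\mu,0)$, and $(0,5\nu e_i)$ for $i\le q$. This proves property 1.

Suppose that a lattice point of $M$ has $1\le h\le4$. Its entries $a_j$ are distinct nonnegative integers. For $q=0$ this gives $\sigma\ge6$, which is impossible.

For $q\ge1$ we have $s>0$, so $a_1+a_2+a_3+a_4/2<5$. This forces $\{a_1,a_2,a_3\}=\{0,1,2\}$ and $a_4=3$. Modulo 5 we have $a_1+a_2+a_3\equiv3a_2$ and $a_4-a_2\equiv2h$, so $a_2=1$ and $h=1$. Then every $s_i\ge4$, and

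$$\sigma\ge\frac92+\frac{4q}\nu=5+\frac1{2\nu}.$$

This contradiction proves property 2.

For property 3, note that the lattice point $(0,5\cdot\mathbf 1,0)$ lies in the relative interior of the bottom facet of $M$. It serves every direction along which $h$ varies.

For the remaining directions, write $P=\{\eta\ge0\}$, where

$$\eta=\xi\ \text{ if }q=0,\qquad \eta=(\nu\xi_1,\ \xi_2/2,\ \xi_3/2,\ \xi_4/2,\ s_1,\dots,s_q)\ \text{ if }q\ge1.$$

We claim that for each $j\in N$ there is a lattice point $p^j$ with $1\le h\le4$ such that

$$\eta_i(p^j)>|\eta_j(p^j)|\quad\text{for all }i\ne j.\tag{2}$$

The first four points are as follows.

| Point | $a$ | each $s_i$ | $h$ | $\sigma-5$ when $q\ge1$ |
|---|---|---|---|---|
| $p^1$ | $(0,1,2,3)$ | 4 | 1 | $1/(2\nu)$ |
| $p^2$ | $(2,0,3,1)$ | 2 | 3 | $1/2+2q/\nu$ |
| $p^3$ | $(1,3,0,2)$ | 3 | 2 | $3q/\nu$ |
| $p^4$ | $(3,2,1,0)$ | 1 | 4 | $1+q/\nu$ |

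If $q=0$, then $\eta_j(p^j)=-1$ and the other entries of $\eta(p^j)$ are at least $3$.

If $q\ge1$, then $q/\nu\le1/7$, so the last column is at most $8/7$. Thus $|\eta_1(p^1)|=1/2$, and $|\eta_j(p^j)|\le4/7$ for $j=2,3,4$. Every other $\xi_i(p^j)$ is at least $7/2-8/7>2$, so every other $\eta_i(p^j)$ is at least $1$.

Obtain $p^{4+i}$ from $p^1$ by changing $s_i$ to $-1$. At this point $\sigma=5-9/(2\nu)$. So $\eta_1=9/2$, the entries $\eta_2,\eta_3,\eta_4$ exceed $7/4$, and the other entries of $s$ equal $4$. This proves (2).

Finally, let $v\ne0$ be a direction along which $h$ is constant. Choose $j$ such that $\eta_j$ has the largest absolute slope along $v$, and scale $v$ to make this slope $1$. By (2), all entries of $\eta(p^j+tv)$ are positive when $t$ is slightly larger than $|\eta_j(p^j)|$. That point is interior to $M$. □

### 5.2 Realizing the prism on a facet

We now place the prism between two levels of a knapsack equation. Realizing prescribed lattice geometry by knapsack weights is a familiar idea from the Frobenius problem [1]. Here we must control several consecutive levels at once.

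**Lemma 5** *Let $M$ and $\Lambda$ be as in Proposition 3. There are $w\in\mathbb N^n$, $\alpha\in\mathbb N$ and an affine bijection $\Psi$ with $\Psi(\Lambda)=\mathbb Z^n$ such that*

$$\Psi(M\cap\Lambda)=\{x\in\mathbb Z^n_+:\alpha\le w^Tx\le\alpha+5\},\tag{3}$$

*and $w^T\Psi$ is one of the functions $\alpha+h$ and $\alpha+5-h$.*

*Proof* Identify $\Lambda$ with $\mathbb Z^n$. Write $P\times\mathbb R=\{p:Bp+b\ge0\}$, where $b$ is integral and $B$ is a singular integer $n\times n$ matrix. The Smith normal form, followed by a cyclic shift of columns, gives $B=U_1CU_2$ with $U_1,U_2$ unimodular and $C$ strictly upper triangular. Put $A=U_1U_2$. Then $A+tB=U_1(I+tC)U_2$ is unimodular for every $t\in\mathbb N$.

Choose $b'\in\mathbb Z^n$ with $Ap+b'\ge0$ on $M$, and let

$$\Psi(p)=t(Bp+b)+Ap+b'.$$

This map is nonnegative on $M$. At a lattice point $p\notin M$ with $0\le h\le5$, the least entry of $Bp+b$ is at most $-1$. Since $P$ is bounded, it is in fact at most $-\kappa(1+\|p\|)$ for a constant $\kappa>0$. So for large $t$, every such $\Psi(p)$ has a negative entry.

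Write $h(\Psi^{-1}(x))=w^Tx-\alpha$, with $w$ and $\alpha$ integral. Then (3) holds. The set in (3) is finite and nonempty, so no $u\in X$ has $w^Tu=0$. The entries of $w$ are therefore all positive or all negative. In the second case, replace $(w,\alpha)$ by $(-w,-\alpha-5)$. Finally $\alpha>0$, since $w^Tx=\alpha$ has more than one solution in $\mathbb Z^n_+$. □

**Theorem 2** *For every $n\ge4$, some facet defining inequality of $conv(\hat S)$ has infinite $(n-1)$-dimensional lattice rank, and hence infinite split-rank.*

*Proof* Take $w,\alpha,\Psi$ from Lemma 5, and put $\beta=\alpha+5$. By property 2, no point of $\mathbb Z^n_+$ lies strictly between the levels $\alpha$ and $\beta$. By property 1, each level contains $n$ affinely independent points of $\mathbb Z^n_+$. They are linearly independent because $\alpha,\beta>0$. So (I) defines a facet by Proposition 1.

Each point of $\Psi(M\cap\Lambda)$ is the $x$-part of a tight point of $\hat S$. Their convex hull $\Psi(M)$ is pierced. Their average $\bar x$ satisfies $\alpha<w^T\bar x<\beta$, so by (1) some $(\bar x,y^*)\in\hat R$ violates (I). Lemma 4 applies. □

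### 5.3 An example with $n=4$

An explicit facet as in Theorem 2 is (I) with

$$w=(46839,\ 18725,\ 27820,\ 9100),\qquad\alpha=1001520,\qquad\beta=1001525.$$

To verify this, take $q=0$ and define $\Psi$ by

$$x_1=\xi_1,\quad x_2=\frac{13\xi_2+h}5,\quad x_3=\frac{35\xi_3+\xi_1+20-4h}{20},\quad x_4=\frac{107\xi_4+\xi_1+4h}{20}.$$

Since $\sum_j\xi_j=20$, we get $w^Tx=\alpha+h$. The origin, the points $(5e_j,0)$ for $j\le3$, and $p^1$ form an affine basis of $\Lambda$. Their images

$$(5,13,10,27),\ (20,0,2,1),\ (0,52,1,0),\ (0,0,36,0),\ (-1,8,13,59)$$

form an affine basis of $\mathbb Z^4$. Clearly $\Psi\ge0$ on $M$.

Consider a lattice point with $1\le h\le4$ and $a_j=0$. Put $\delta=\sigma-5\ge1$. The entries of $a$ are distinct, so $a_1\le\sigma-3$. Hence $\xi_j=-\delta$ and $\xi_1\le3\delta+8$, which gives $x_j<0$. So no point of $\mathbb Z^4_+$ lies strictly between the two levels, and the proof of Theorem 2 applies.

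## 6 The gap between $conv(\hat S)$ and $conv(S)$

For $c,d\ge0$, let $Z$ and $\hat Z$ be the infima of $c^Tx+d^Ty$ over $S$ and $\hat S$ respectively. By Lemma 2, $\hat Z$ is also the limit of the bounds given by the closures $\hat R_t$. Tawarmalani et al. [18] showed that $conv(S)$ is described by $x,y\ge0$ and

$$\sum_{i=1}^n\frac{x_i+k_i(k_i-1)y_i}{2k_i-1}\ge1,\qquad k\in\mathbb N^n.\tag{4}$$

**Theorem 3** *For all $c,d\ge0$ we have $\frac{502}{525}Z\le\hat Z\le Z$. For every $n\ge2$, the constant is best possible.*

*Proof* The upper bound follows from $S\subseteq\hat S$. For the lower bound, we show that the left-hand side $L$ of (4) is at least $502/525$ on $\hat S$. This gives $\frac{525}{502}\hat S\subseteq conv(S)$.

If $x_i\ge1$ for some $i$ with $k_i=1$, then $L\ge1$. Otherwise form a list of odd numbers $m\ge3$ by taking $x_i$ copies of $2k_i-1$ for each $i$. Put $s_m=m/(m^2-1)$, and let $s$ be the sum of $s_m$ over the list. Lemma 1 gives

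$$L\ge\sum_m\Big(1-\frac1{m^2}\Big)s_m+\frac1{4s}.$$

Recall that $\theta s+1/(4s)$ is at least $\sqrt\theta$, and is increasing where $4\theta s^2\ge1$.

CASE 1: The list contains no 3. Then $L\ge\sqrt{24/25}>502/525$.

CASE 2: It contains 3 at least twice. Then $s\ge3/4$, and $L\ge\frac89s+\frac1{4s}\ge1$.

CASE 3: It contains 3 exactly once. If all other entries are at least $m$, then

$$L\ge\frac13+\Big(1-\frac1{m^2}\Big)\Big(s-\frac38\Big)+\frac1{4s}.$$

- If 5 occurs, take $m=5$. Since $s\ge7/12$, we get $L\ge\frac13+\frac15+\frac37=\frac{505}{525}$.
- If 7 occurs but 5 does not, take $m=7$. Since $s\ge25/48$, we get $L\ge\frac13+\frac17+\frac{12}{25}=\frac{502}{525}$.
- Otherwise take $m=9$. Then $L\ge\frac{\sqrt{80}}9-\frac1{27}>0.9567>\frac{502}{525}$.

For sharpness, use $L$ as the objective, with $k_1=2$ and $k_2=4$. Then $Z=1$, attained at $(e_1,e_1)$. The point $x=e_1+e_2$, with $y$ from Lemma 1, has value $502/525$. It is one of the points used in [16, Proposition 6]. □

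## 7 Concluding Remarks

The split closures of $\hat R$ converge to $cl\,conv(\hat S)$ for every $n$. For nonnegative objectives, the limiting bound is within 4.4% of the optimal value over $S$. Every valid inequality of $\hat S$ is reached after finitely many rounds exactly when $n\le3$. From $n=4$ on, even disjunctions on $n-1$ integer linear forms do not suffice.

For $n=1$, one round gives the whole hull [16]. Whether the split-ranks have a common finite bound for $n=2$ and $n=3$ remains open.

## Appendix: An Additional Proof

**Proposition 4** *Let $T\subset\mathbb Z^3$ be finite and three-dimensional, with $T=conv(T)\cap\mathbb Z^3$. Suppose that $T$ contains three collinear points, and that the projection along their line maps every point of $T$ to a vertex of the image of $conv(T)$. Then $T$ has width one.*

*Proof* After a translation, $0,\pm v\in T$, where $v$ is a primitive vector along the line. Identify $\mathbb Z^3/\mathbb Zv$ with $\mathbb Z^2$. Let $0,q_1,\dots,q_m$ be the vertices of the image polygon in counterclockwise order. Then $D_{ij}=\det(q_i,q_j)\ge1$ for $i<j$.

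Choose a preimage $p_i\in T$ of each $q_i$. For $i<j$, every lattice point of $conv\{v,-v,p_i,p_j\}$ belongs to $T$, and so projects to $0$, $q_i$ or $q_j$. This polytope therefore has exactly five lattice points. By (F3), some integer linear form $\phi_{ij}$ on $\mathbb Z^2$ equals $1$ at $q_i$ and $q_j$. This settles the case $m=2$.

Let $i<j<k$. A lattice point strictly between $q_i$ and $q_k$ would be interior to the quadrilateral $0q_iq_jq_k$. One of $\phi_{ij}$ and $\phi_{jk}$ would then take a value in $(0,1)$ there, which is impossible. So $q_k-q_i$ is primitive. Since $\phi_{ik}(q_i)=\phi_{ik}(q_k)=1$, it follows that $D_{ik}=1$.

If $m\ge4$, the Plücker identity gives the contradiction

$$1=D_{13}D_{24}=D_{12}D_{34}+D_{14}D_{23}\ge2.$$

If $m=3$, then $q_1,q_3$ is a lattice basis, and $q_2=aq_1+bq_3$ with $a,b\in\mathbb N$. Applying $\phi_{12}$ and $\phi_{23}$ shows that $b$ divides $a-1$ and $a$ divides $b-1$. Hence $a=1$ or $b=1$. The corresponding coordinate takes exactly the values $0$ and $1$ on the image of $T$. □
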